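# Improving equivariant estimators of truncated spherical parameters

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kanika and Kumar [*Bernoulli* **22** (2016) 2521–2547] proved that an estimator of a circular parameter, equivariant under a compact group, is inadmissible if it leaves a certain data-dependent arc, provided that the arc has length at most $2\pi/3$. We remove the bound on the length and the compactness of the group, and prove the result on spheres of every dimension. The dominating estimator is explicit. The only exceptional sets are great subspheres, for which the conclusion can be false. The data-dependent set is shown to be the smallest possible. The usual projection works up to diameter $2\pi/3$ on the circle and $\pi/2$ on higher spheres, and both constants are sharp. For von Mises–Fisher samples, we show that the restricted maximum likelihood estimator dominates the sample mean direction under every proper convex restriction, and we determine exactly when the improved estimator of Kanika and Kumar is admissible.

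## 1. Introduction

An unknown direction is often known to lie in a given region: a seasonal peak falls within certain months, or a magnetic pole lies within a cap. For Euclidean parameters, there is a large literature on using such information to improve standard estimators; see [17]. Its basic tool is that projection on a convex set brings an estimate closer to every point of the set. This property fails on a sphere.

Let $\mathbb S$ and $\mathbb B$ be the unit sphere and the closed unit ball of $\mathbb R^p$, $p\ge2$. The observation $Z\in\mathfrak Z$ has distribution $P_\nu$, $\nu\in\Omega$, with density $f(z|\nu)$ relative to a $\sigma$-finite measure $\eta$. We estimate $h(\nu)\in\mathbb S$ under the loss
$$\mathsf L(\nu,a)=1-\langle h(\nu),a\rangle .\tag{1.1}$$
An *estimator* is a measurable map into $\mathbb S$, and its risk is denoted by $\mathsf R(\nu,\delta)$.

Moors [13] observed that invariance under a finite group confines admissible equivariant estimators of a Euclidean parameter to a convex set depending on the data. Extensions are due to Kumar and Sharma [9] and Moors and van Houwelingen [14]. Kanika and Kumar [8] constructed the corresponding set $\mathcal A_z$ on the circle. Their main result, Theorem 4.1, states that an equivariant estimator leaving $\mathcal A_Z$ with positive probability is dominated by its projection on $\mathcal A_Z$. It requires $p=2$, a compact group, and an arc $\mathcal A_Z$ of length at most $2\pi/3$. They posed the extension to higher dimensions as a problem. Transitive groups on manifolds are treated by McCormack and Hoff [12], but we know of no later extension of the theorem of [8].

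Our main result, Theorem 4.1, dispenses with all three requirements. We replace the projection by a different map into $\mathcal A_z$, and the Haar average by an orthogonal projection in $L^2$. Theorem 4.2 shows that the resulting statement is optimal.

Section 2 collects the geometry. Section 3 treats restricted parameter spaces without invariance, and Section 4 treats equivariant estimators. Both sections end with applications. Proofs are in the Appendix.

## 2. Definitions and preliminary results

We write $d(x,y)=\arccos\langle x,y\rangle$ and measure diameters in this metric. The uniform probability on $\mathbb S$ is $\sigma$.

### 2.1. Convexity

A *cone* means a nonempty closed convex cone in $\mathbb R^p$, and $\operatorname{cone}(C)$ is the smallest cone containing $C$. A *closed convex subset* of $\mathbb S$ is a set $A=K\cap\mathbb S$ with $K$ a cone. We call $K$ *nonlinear* if it is not a linear subspace. On the circle, nonlinear cones correspond to the closed arcs of length at most $\pi$.

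Let $\Pi_K$ be the Euclidean projection on $K$, and let $K^\circ=\{v:\langle v,y\rangle\le0\text{ for all }y\in K\}$. Moreau's theorem [15] states that $x=\Pi_Kx+\Pi_{K^\circ}x$ with orthogonal summands. Hence
$$\langle\Pi_Kx,y\rangle\ge\langle x,y\rangle\quad(y\in K),\qquad \|\Pi_Kx\|<\|x\|\quad(x\notin K).\tag{2.1}$$

### 2.2. Mean direction of a cone

Put $c_K=\int\Pi_Kx\,d\sigma(x)$.

**Lemma 2.1.** *We have $c_K\in K$. For $y\in K$, $\langle c_K,y\rangle\ge0$, with equality if and only if $-y\in K$. In particular, $c_K\neq0$ if and only if $K$ is nonlinear.*

These facts are essentially known. The existence of such a vector goes back to Gaddum [4]; for $c_K$ itself, see [5] and [7, Section 1.6]. For nonlinear $K$, we call $u_K=c_K/\|c_K\|$ the *mean direction* of $K$.

### 2.3. Retraction and projection

**Definition 2.1.** Let $K$ be nonlinear. For $x\in\mathbb B$, put $q=\Pi_Kx$ and
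$$T_K(x)=q+t_K(x)u_K,\qquad t_K(x)=\sqrt{1-\|q\|^2+\langle q,u_K\rangle^2}-\langle q,u_K\rangle .\tag{2.2}$$

The idea of projecting on the cone and returning to the sphere in a fixed direction comes from the theory of short retractions of CAT(1) spaces; see Lytchak and Petrunin [10]. Taking $u_K$ as that direction makes the map measurable and equivariant in $K$, which is needed when $K$ depends on the data.

**Lemma 2.2.** *Let $K$ be nonlinear, $A=K\cap\mathbb S$ and $x\in\mathbb B$. Then $T_K(x)\in A$. The number $t_K(x)$ is zero for $x\in A$ and positive otherwise, and*
$$\langle T_K(x)-x,y\rangle\ge t_K(x)\langle u_K,y\rangle\ge0\qquad(y\in K).\tag{2.3}$$
*Moreover, $T_{OK}(Ox)=OT_K(x)$ for every orthogonal matrix $O$.*

A *projection* of $x\in\mathbb S$ on $A$ is any point of $A$ nearest to $x$. Set
$$d_2=2\pi/3,\qquad d_p=\pi/2\quad(p\ge3).$$

**Lemma 2.3.** *Let $x_0$ be a projection of $x\in\mathbb S$ on a nonempty closed convex set $A$, and let $y\in A$. Then $\langle x_0,y\rangle\ge\langle x,y\rangle$ in each of the following cases:*

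(i) *$\langle x,y\rangle>0$, in which case the inequality is strict for $x\notin A$;*

(ii) *$\operatorname{diam}A\le d_p$.*

For $p=2$, part (ii) is contained in [8, Lemma 2.4].

## 3. Improved estimators in restricted parameter spaces

In this section, $K=\operatorname{cone}(h(\Omega))$ and $\mathcal A=K\cap\mathbb S$. Lemmas 2.1 and 2.2, with $y=h(\nu)$, give the following result at once.

**Theorem 3.1.** *Let $K$ be nonlinear, and let the loss be any strictly increasing real function of $d(h(\nu),a)$. For every estimator $\delta$, the estimator $T_K(\delta)$ lies in $\mathcal A$ and never has larger loss than $\delta$. Its risk is strictly smaller at each $\nu$ with $P_\nu(\delta\notin\mathcal A)>0$ and $-h(\nu)\notin\mathcal A$.*

Thus $\mathcal A$ can serve as the action space whatever its size. The projection can also be used on large sets, if the estimator has a suitable distribution.

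**Theorem 3.2.** *Fix $\nu$. Suppose that under $P_\nu$ the estimator $\delta$ has $\sigma$-density $k(\langle x,h(\nu)\rangle)$, where*

(C1) *$k(t)\ge k(-t)$ for $0<t<1$;*

(C2) *either $p=2$, or $k$ is nondecreasing on $(-1,0)$.*

*Let $\operatorname{pr}:\mathbb S\to\mathcal A$ be a measurable choice of projection. Then, under (1.1), $\mathsf R(\nu,\operatorname{pr}\delta)\le\mathsf R(\nu,\delta)$. The inequality is strict if (C1) is strict for all $t$ and $P_\nu(\delta\notin\mathcal A)>0$.*

On the circle, [8, Lemma 2.5] treats unimodal densities and certain antipodal mixtures of them, under a monotonicity condition on a ratio of derivatives. All these densities satisfy (C1).

### 3.1. Applications of Theorems 3.1 and 3.2

**Example 3.1 (Arcs).** Let $p=2$ and $\mathcal A=[-\beta,\beta]$ with $0<\beta\le\pi/2$. An angle $\phi\in(\beta,\pi]$ is sent by $T_K$ to
$$\arcsin\big(\sin\beta\,\max\{\cos(\phi-\beta),0\}\big),$$
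and negative angles are treated symmetrically. For a semicircle, this is the reflection in its diameter. Figure 1 of [8] exhibits a sample mean direction that is not dominated by its projection on a semicircle. By Theorem 3.1, it is dominated by its reflection.

**Example 3.2 (Von Mises–Fisher distribution).** Let $X_1,\dots,X_n$ be independent with $\sigma$-density proportional to $e^{\kappa\langle\nu,x\rangle}$, where $\kappa>0$ is known and $h(\nu)=\nu$. Put $S=\sum X_i$. The unrestricted maximum likelihood estimator (MLE) is $\bar X=S/\|S\|$. If $\Omega\ne\mathbb S$ is closed and convex, the restricted MLE is $\operatorname{pr}\bar X$.

Under uniform sampling, with expectation $\mathsf E_0$, the direction $\bar X$ is uniform and independent of $\|S\|$. Hence $k(t)\propto\mathsf E_0e^{\kappa\|S\|t}$, which is positive and strictly increasing. So the restricted MLE has strictly smaller risk than $\bar X$ at every $\nu\in\Omega$, for all $p$, $n$ and $\kappa$.

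## 4. An inadmissibility result for equivariant rules under arbitrary groups

Let $\mathcal G$ be any group of bimeasurable bijections of $\mathfrak Z$ that leaves the problem invariant. That is, $gZ\sim P_{\bar g\nu}$ when $Z\sim P_\nu$, and $h(\bar g\nu)=\tilde gh(\nu)$, where $g\mapsto\tilde g$ is a homomorphism into the orthogonal group. For $p=2$, orthogonality is the "circular property" of [8]. No topology on $\mathcal G$ is assumed. When we do call $\mathcal G$ compact, we understand that its action is jointly measurable and that $g\mapsto\tilde g$ is continuous, and we write $\lambda$ for its Haar probability.

Let $\mathcal E$ be the vector space of measurable maps $\phi:\mathfrak Z\to\mathbb R^p$ with $\phi(gz)=\tilde g\phi(z)$ for all $g$ and $z$. We assume that it contains at least one estimator. Its $\mathbb B$-valued members are called *equivariant rules*, and their risk is defined by (1.1). This covers randomized estimators, which have the same risk as their means.

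By the Halmos–Savage lemma [6], there is a probability $Q$ whose null sets are exactly the sets null under every $P_\nu$. "Almost surely" (a.s.) refers to $Q$.

**Lemma 4.1.** (i) *For each $\nu$ there is an a.s. unique $M_\nu\in\mathcal E$ with $\int\|M_\nu\|\,dQ\le1$ and*
$$\mathsf E_\nu\langle\phi(Z),h(\nu)\rangle=\int\langle\phi,M_\nu\rangle\,dQ\qquad\text{for all bounded }\phi\in\mathcal E.\tag{4.1}$$

(ii) *There are $\nu_1,\nu_2,\ldots\in\Omega$ such that the cones*
$$K_z=\operatorname{cone}\{M_{\nu_j}(z):j\ge1\}$$
*satisfy $M_\nu(z)\in K_z$ a.s. for every $\nu\in\Omega$. These cones are a.s. unique, $K_{gz}=\tilde gK_z$, and $(z,x)\mapsto\Pi_{K_z}x$ is measurable.*

Define the reduced estimation space and an invariant measurable set by
$$\mathcal A_z=K_z\cap\mathbb S,\qquad D=\{z:K_z\text{ is nonlinear}\}=\{z:c_{K_z}\ne0\}.$$

**Lemma 4.2.** *If $\mathcal G$ is compact and preserves $\eta$, then $M_\nu(z)$ is a.s. a positive multiple of*
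$$N_\nu(z)=\int_{\mathcal G}\tilde gh(\nu)\,f(g^{-1}z|\nu)\,d\lambda(g).$$
*If in addition $\Omega$ is a separable metric space and $N_\nu(z)$ is continuous in $\nu$, then $K_z=\operatorname{cone}\{N_\nu(z):\nu\in\Omega\}$ a.s.*

For $p=2$, the angle of $N_\nu(z)$ is the function $h_z(\nu)$ of [8]. So our $\mathcal A_z$ is a.s. contained in the set defined there, and the two agree for positive densities under the continuity condition of the lemma. We now state the main result.

**Theorem 4.1.** *Let $p\ge2$, let $\mathcal G$ be arbitrary, and let the loss be (1.1).*

(i) *For an equivariant rule $\delta$, put*
$$\delta^+(z)=\begin{cases}T_{K_z}(\delta(z)),&z\in D,\\ \delta(z),&z\notin D.\end{cases}$$
*Then $\delta^+$ is equivariant, $\delta^+(z)\in\mathcal A_z$ on $D$, and for every $\nu$,*
$$\mathsf R(\nu,\delta)-\mathsf R(\nu,\delta^+)\ge\int_Dt_{K_z}(\delta(z))\,\langle u_{K_z},M_\nu(z)\rangle\,dQ(z)\ge0.\tag{4.2}$$
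*If $P_\nu(Z\in D,\ \delta(Z)\notin\mathcal A_Z)>0$ for some $\nu$, then $\delta^+$ dominates $\delta$. In particular, an equivariant estimator with this property is inadmissible.*

(ii) *Suppose that a.s. $\mathcal A_z\neq\varnothing$ and $\operatorname{diam}\mathcal A_z\le d_p$. Then an equivariant estimator with $P_\nu(\delta(Z)\notin\mathcal A_Z)>0$ for some $\nu$ is also dominated by its projection on $\mathcal A_Z$. Ties are broken by maximizing successively the inner products with $M_{\nu_1}(Z),M_{\nu_2}(Z),\ldots$.*

**Remark 4.1.** In the usual truncated problems, $Q(D)=1$. Indeed, suppose that $\operatorname{cone}(h(\Omega))$ is nonlinear and that the $P_\nu$ have the same null sets. The mean direction $u$ of this cone is fixed by every $\tilde g$. For an invariant set $F$, (4.1) with $\phi=1_Fu$ gives
$$\int_F\langle u,M_\nu\rangle\,dQ=P_\nu(F)\langle u,h(\nu)\rangle .$$
By Lemma 2.1, the invariant function $\langle u,M_\nu\rangle$ is therefore a.s. nonnegative for all $\nu$ and a.s. positive for some $\nu$. So $K_z$ is a.s. nonlinear.

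The next result shows that the set $\mathcal A_z$, the constant $d_p$ and the restriction to $D$ cannot be improved.

**Theorem 4.2.** (i) *Suppose that $\mathcal A_z\ne\varnothing$ a.s. There are equivariant estimators $\delta_1,\delta_2,\ldots$ such that $\{\delta_i(z)\}$ is a.s. a dense subset of $\mathcal A_z$, and every equivariant estimator whose risk nowhere exceeds that of $\delta_i$ equals $\delta_i$ a.s. If $\mathcal G$ is compact, each $\delta_i$ is admissible among all estimators.*

(ii) *For every $p\ge2$ and $b\in(d_p,\pi]$, there is a problem in which $\mathcal A_z$ is an arc of length $b$ and projection on $\mathcal A_z$ strictly increases the risk of an equivariant estimator at some $\nu$.*

(iii) *For every subspace $V$ other than $\{0\}$ and $\mathbb R^p$, there is a problem with $K_z=V$ and an admissible equivariant estimator that never lies in $\mathcal A_z$.*

By (i), if closed sets $C_z$ are such that the equivariant estimators with $\delta(z)\in C_z$ a.s. form an essentially complete class among equivariant estimators, then $C_z\supset\mathcal A_z$ a.s.

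### 4.1. Applications of Theorem 4.1

#### 4.1.1. Unrestricted problems

The left side of (4.1) is constant on orbits in $\Omega$. If $\mathcal G$ is transitive on $\Omega$, then $M_\nu=M$ does not depend on $\nu$, and $\delta^+=M/\|M\|$ wherever $M\neq0$. This recovers the best equivariant estimator (compare [8, Corollary 4.1] and [12]) without Haar measure or a proper action.

#### 4.1.2. Restricted problems

Consider the model of Example 3.2 on the cap
$$\Omega=\{\nu:d(\nu,e)\le\beta\},\qquad 0<\beta<\pi .$$
Let $\mathcal G$ consist of the orthogonal maps fixing $e$. Write $S=s_0e+sw$, where $w\perp e$ is a unit vector and $s>0$ a.s. Let $\Phi$ be the moment generating function of one coordinate of a uniform unit vector in $\mathbb R^{p-1}$, and put $B=\Phi'/\Phi$. Then $B$ is increasing, $B(0)=0$ and $B<1$. For $p=2$, $B=\tanh$.

If $d(\nu,e)=\theta$, then $N_\nu(z)$ is a positive multiple of
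$$\cos\theta\,e+\sin\theta\,B(\kappa s\sin\theta)\,w .$$
Its angle with $e$ has cotangent $\cot\theta/B(\kappa s\sin\theta)$. This angle increases from $0$ to $\pi/2$ as $\theta$ does, and it changes to its supplement when $\theta$ does. It is therefore increasing on $[0,\pi)$, and Lemma 4.2 gives
$$\mathcal A_z=\{\cos\phi\,e+\sin\phi\,w:0\le\phi\le\psi\},\qquad \cot\psi=\frac{\cot\beta}{B(\kappa s\sin\beta)},\quad 0<\psi<\pi.\tag{4.3}$$

Theorem 4.1(i) improves every equivariant estimator that leaves this arc with positive probability. For $\beta>\pi/2$, we have $\psi>\beta$, and $\psi\to\pi$ as $s\to0$. The length condition of [8] then fails even on the circle.

The arc (4.3) also arises with a noncompact group. Let $Y_1\sim N_p(\xi,I/2)$ and $Y_2\sim N_p(\xi+\kappa\nu,I/2)$ be independent, with $\xi$ unknown, and adjoin the common translations to $\mathcal G$. Equivariant maps depend only on $S=Y_2-Y_1$, and the same calculation applies.

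Return to the von Mises–Fisher sample and put $\bar\theta=d(\bar X,e)$. The projection $\delta_I$ of $\bar X$ on $\mathcal A_z$ is the point of (4.3) with $\phi=\min(\bar\theta,\psi)$. Set $\delta_I=e$ when $s=0$.

**Proposition 4.1.** *For $p\ge2$, $n\ge1$ and $0<\beta<\pi$, the estimator $\delta_I$ is admissible if and only if*
$$n\kappa\sin^2\beta\le(p-1)\cos\beta .\tag{4.4}$$

For $p=2$ and an arc of length $b=2\beta\le\pi$, $\delta_I$ is the improved estimator $\bar\theta_I$ of [8, Section 4.1.2]. That estimator is therefore admissible exactly when $n\kappa\sin^2(b/2)\le\cos(b/2)$. Condition (4.4) is a spherical counterpart of the bound $\sqrt p$ on the radius in the bounded normal mean problem [3, 11].

## 5. Concluding remarks

The bound $2\pi/3$ in [8] is a limitation of the projection only. With the map $T_K$, the method of Moors works in every dimension and for every group, and the set it produces is the closure of the values of a sequence of estimators admissible among equivariant ones.

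Lying in $\mathcal A_z$ does not guarantee admissibility, as Proposition 4.1 shows, and we do not claim that $\delta^+$ is admissible. Section 4 relies on the linearity of the loss (1.1). We do not know whether (C2) can be dropped from Theorem 3.2 when $p\ge3$.

## Appendix

### A.1. Proofs of Lemmas 2.1–2.3

*Lemma 2.1.* Since $K$ is closed and convex, $c_K\in K$. Since $\int x\,d\sigma=0$, Moreau's theorem gives
$$\langle c_K,y\rangle=-\int\langle\Pi_{K^\circ}x,y\rangle\,d\sigma(x)\ge0\qquad(y\in K).$$
By continuity of the integrand, equality holds exactly when $y\perp K^\circ$. For $y\in K$, this is equivalent to $-y\in K^{\circ\circ}=K$. If $K$ is nonlinear, some $y$ gives strict inequality, so $c_K\neq0$. If $K$ is a subspace, the choice $y=c_K$ gives $c_K=0$.

*Lemma 2.2.* We have $\|q\|\le1$ and $\langle q,u_K\rangle\ge0$. So $t_K(x)$ is the unique nonnegative root of $\|q+tu_K\|^2=1$, and $T_K(x)\in A$. The root vanishes exactly when $\|q\|=1$, which by (2.1) means $x\in A$. Inequality (2.3) follows from (2.1) and Lemma 2.1. Equivariance follows from $\Pi_{OK}(Ox)=O\Pi_Kx$ and the invariance of $\sigma$.

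*Lemma 2.3.* (i) Write $A=K\cap\mathbb S$ and $q=\Pi_Kx$. Then $\langle q,y\rangle\ge\langle x,y\rangle>0$, so $q\ne0$. For $a\in A$,
$$\langle x,a\rangle\le\langle q,a\rangle\le\|q\|=\langle x,q/\|q\|\rangle .$$
Hence $x_0=q/\|q\|$, a known formula [2]. Thus $\langle x_0,y\rangle\ge\langle x,y\rangle/\|q\|$, and $\|q\|<1$ if $x\notin A$.

(ii) If $\operatorname{diam}A\le\pi/2$, then $\langle x_0,y\rangle\ge0$. This settles the case $\langle x,y\rangle\le0$, and (i) settles the other case. Now let $p=2$, $A=[0,b]$ with $b\le2\pi/3$, and $x\notin A$. By symmetry we may assume that $x\in(b,\pi+b/2]$ and $x_0=b$. The two arcs from $x$ to $y\in[0,b]$ have lengths $x-y\ge b-y$ and $2\pi-x+y\ge\pi-b/2\ge b$. So $d(x,y)\ge d(x_0,y)$. ∎

### A.2. Proof of Theorem 3.2

Put $\mu=h(\nu)$, $t=\langle x,\mu\rangle$, $\mathbb S_+=\{x:t>0\}$ and $\gamma(x)=\langle\operatorname{pr}x-x,\mu\rangle$. The risk difference is
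$$\int\gamma\,k(t)\,d\sigma=\int_{\mathbb S_+}\gamma\,\{k(t)-k(-t)\}\,d\sigma+\int_{\mathbb S}\gamma\,k(-|t|)\,d\sigma .\tag{A.1}$$
The first term on the right is nonnegative by (C1) and Lemma 2.3(i). By symmetry, the second equals
$$J=\int\langle\operatorname{pr}x,\mu\rangle\,k(-|t|)\,d\sigma .$$
We show that $J\ge0$. For $x\in\mathbb S_+$, let $x'=x-2t\mu$ be its mirror image.

*Case $p\ge3$.* Let $H(x)=\max_{a\in\mathcal A}\langle a,x\rangle$. We claim that
$$H(x)\ge H(x')\qquad(x\in\mathbb S_+).\tag{A.2}$$
Let $a$ attain $H(x')$. If $\langle a,\mu\rangle\ge0$, then $\langle a,x\rangle\ge\langle a,x'\rangle$. Otherwise $a'=a-2\langle a,\mu\rangle\mu$ is a unit vector of $K$, and $\langle a',x\rangle=\langle a,x'\rangle$. This proves (A.2).

Fix a unit vector $w\perp\mu$. Put $x_\theta=\cos\theta\,\mu+\sin\theta\,w$ and $H_w(\theta)=H(x_\theta)$. The function $H_w$ is Lipschitz, and $H_w(\theta')\ge\langle\operatorname{pr}x_\theta,x_{\theta'}\rangle$ with equality at $\theta'=\theta$. So $H_w'(\theta)=\langle\operatorname{pr}x_\theta,\dot x_\theta\rangle$ wherever the derivative exists. Since $\mu=\cos\theta\,x_\theta-\sin\theta\,\dot x_\theta$,
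$$\langle\operatorname{pr}x_\theta,\mu\rangle=H_w(\theta)\cos\theta-H_w'(\theta)\sin\theta\quad\text{for almost all }\theta .$$
Put $\Delta(\theta)=H_w(\theta)-H_w(\pi-\theta)$, which is nonnegative on $[0,\pi/2]$ by (A.2). For $0\le\alpha\le\pi/2$, integration by parts gives
$$\int_\alpha^{\pi-\alpha}\langle\operatorname{pr}x_\theta,\mu\rangle\sin^{p-2}\theta\,d\theta=\Delta(\alpha)\sin^{p-1}\alpha+p\int_\alpha^{\pi/2}\Delta(\theta)\cos\theta\sin^{p-2}\theta\,d\theta\ge0 .$$
Integrating over $w$, we see that $\langle\operatorname{pr}x,\mu\rangle$ has a nonnegative integral over each band $\{|t|<\cos\alpha\}$. By (C2), every set $\{x:k(-|t|)>c\}$ is such a band up to a null set. Integration over $c>0$ gives $J\ge0$.

*Case $p=2$.* It suffices to prove that $\langle\operatorname{pr}x+\operatorname{pr}x',\mu\rangle\ge0$ for $x\in\mathbb S_+$. This is clear if $\mathcal A$ is $\mathbb S$ or $\{\pm\mu\}$. Otherwise, measuring angles from $\mu$, we have $\mathcal A=[-\alpha,\beta]$ with $\alpha,\beta\ge0$ and $\alpha+\beta\le\pi$.

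Let $x$ have angle $\theta$, so that $x'$ has angle $\pi-\theta$. By Lemma 2.3(i), $\langle\operatorname{pr}x,\mu\rangle\ge\cos\theta>0$. We may therefore assume that $\langle\operatorname{pr}x',\mu\rangle<-\cos\theta$. Then $x'\notin\mathcal A$, and $\operatorname{pr}x'$ is an end point, say $\beta$, with $\beta>\pi-|\theta|$. As $x'\notin\mathcal A$, we must have $\theta<0$. As $|\theta|>\pi-\beta\ge\alpha$, also $x\notin\mathcal A$. Thus $\operatorname{pr}x$ is an end point with positive cosine, namely $-\alpha$. Finally, $\cos\alpha+\cos\beta\ge0$.

*Strictness.* If $\mathbb S_+\not\subset\mathcal A$, then $\gamma>0$ on the nonempty open set $\mathbb S_+\setminus\mathcal A$, and the first term on the right of (A.1) is positive. If $\mathbb S_+\subset\mathcal A\neq\mathbb S$, convexity forces $\mathcal A$ to be the closure of $\mathbb S_+$. Then $\gamma=0$ on $\mathcal A$ and $\gamma\ge-t>0$ off $\mathcal A$, so the left side of (A.1) is positive. ∎

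### A.3. Proof of Lemma 4.1

(i) The square integrable members of $\mathcal E$ define a closed subspace of $L^2(P_\nu;\mathbb R^p)$. Indeed, a convergent sequence has a subsequence converging $P_\nu$-almost everywhere. Its set of convergence is invariant and measurable, and its limit, extended by zero, belongs to $\mathcal E$. Let $m_\nu\in\mathcal E$ represent the orthogonal projection of the constant function $h(\nu)$ on this subspace. Then $\mathsf E_\nu\|m_\nu\|\le1$, and
$$\mathsf E_\nu\langle\phi,h(\nu)\rangle=\mathsf E_\nu\langle\phi,m_\nu\rangle\quad\text{for bounded }\phi\in\mathcal E.$$

Let $q_\nu$ be the density of $P_\nu$ relative to $Q$ on the $\sigma$-field of invariant measurable sets. It is an invariant function, so $M_\nu=q_\nu m_\nu$ belongs to $\mathcal E$. Since $\|m_\nu\|$ and $\langle\phi,m_\nu\rangle$ are invariant, $M_\nu$ has the stated properties. If $M$ and $M'$ are two solutions, the choice $\phi=(M-M')/(1+\|M-M'\|)$ shows that $M=M'$ a.s.

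(ii) For a nonempty countable set $\Gamma\subset\Omega$, let $K^\Gamma_z=\operatorname{cone}\{M_\nu(z):\nu\in\Gamma\}$. Clearly $K^\Gamma_{gz}=\tilde gK^\Gamma_z$. Enumerate the finite nonnegative rational combinations of these $M_\nu$ as $y_1,y_2,\ldots$. Then
$$\operatorname{dist}(x,K_z^\Gamma)=\inf_l\|x-y_l(z)\|$$
is jointly measurable. Take the first $y_l(z)$ that attains this infimum to within $1/r$. As $r\to\infty$, these points converge to the unique nearest point $\Pi_{K_z^\Gamma}x$, which is therefore jointly measurable.

The quantity
$$\iint\operatorname{dist}(x,K^\Gamma_z)\,d\sigma(x)\,dQ(z)\in[0,1]$$
does not increase when $\Gamma$ is enlarged. Its infimum over countable sets is thus attained at the union $\Gamma=\{\nu_j\}$ of a minimizing sequence. A strict enlargement of a cone strictly decreases the inner integral. Hence $K_z^{\Gamma\cup\{\nu\}}=K^\Gamma_z$ a.s. for each $\nu$, as required. Two sequences with this property generate cones that a.s. contain each other, which gives uniqueness. ∎

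### A.4. Proof of Lemma 4.2

Put $\bar q(z)=\int(dQ/d\eta)(g^{-1}z)\,d\lambda(g)$. By Fubini's theorem, $Q$ and $\bar q\,\eta$ agree on invariant sets. So the invariant set $F$ on which $0<\bar q<\infty$ and $\int f(g^{-1}z|\nu)\,d\lambda(g)<\infty$ has $Q(F)=1$. Invariance of $\lambda$ shows that $N_\nu$ is equivariant on $F$. For bounded $\phi\in\mathcal E$,
$$\int_F\langle\phi,N_\nu/\bar q\rangle\,dQ=\int_F\langle\phi,N_\nu\rangle\,d\eta=\int_{\mathcal G}\int_F\langle\phi(g^{-1}z),h(\nu)\rangle f(g^{-1}z|\nu)\,d\eta\,d\lambda=\mathsf E_\nu\langle\phi,h(\nu)\rangle .$$
By uniqueness, $M_\nu=N_\nu/\bar q$ a.s. For the last assertion, adjoin a dense sequence of $\Omega$ to $\{\nu_j\}$. ∎

### A.5. Proof of Theorem 4.1

(i) By Lemma 4.1(ii), $c_{K_z}$ and $\Pi_{K_z}\delta(z)$ are measurable, and hence so is $\delta^+$. Lemma 2.2 and the identity $K_{gz}=\tilde gK_z$ show that $\delta^+$ is equivariant and lies in $\mathcal A_z$ on $D$. In particular, it is an estimator whenever $\delta$ is. By (4.1),
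$$\mathsf R(\nu,\delta)-\mathsf R(\nu,\delta^+)=\int_D\langle\delta^+-\delta,M_\nu\rangle\,dQ .$$
Since $M_\nu(z)\in K_z$ a.s., (2.3) gives (4.2), with an a.s. nonnegative integrand.

Suppose that $F=\{z\in D:\delta(z)\notin\mathcal A_z\}$ has $Q(F)>0$. On $F$ we have $t_{K_z}(\delta(z))>0$. The nonzero vector $u_{K_z}\in K_z$ cannot be orthogonal to all the generators of $K_z$. So $F$ is covered by the countably many sets $\{z\in D:\langle u_{K_z},M_{\nu_j}(z)\rangle>0\}$. One of them meets $F$ in a set of positive measure, and the integral in (4.2) is positive at that $\nu_j$.

(ii) We first check that the tie-breaking rule defines an equivariant estimator $\delta_0$. We use the measurable maximum theorem [1, Theorem 18.19]. It states that if a function measurable in $z$ and continuous in $a$ is maximized over a measurable family of nonempty compact sets, then the maximizers form another such family, which has a measurable selection.

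Starting from $\mathcal A_z$, we obtain a decreasing sequence of such families. Their intersection is a single point, because a vector of $K_z$ is determined by its inner products with the generators. The selections converge to this point, so $\delta_0$ is measurable. Each step commutes with $\mathcal G$, so $\delta_0$ is equivariant. Where $\mathcal A_z=\varnothing$, put $\delta_0=\delta$.

By Lemma 2.3(ii), $\langle\delta_0-\delta,M_\nu\rangle\ge0$ a.s. for each $\nu$. Where $\delta(z)\notin\mathcal A_z\neq\varnothing$, we have $\langle\delta_0-\delta,\delta_0\rangle>0$ with $\delta_0(z)\in K_z$. Thus $\langle\delta_0-\delta,M_{\nu_j}\rangle>0$ there for some $j$. The conclusion follows from (4.1), as in (i). ∎

### A.6. Proof of Theorem 4.2

(i) On an auxiliary probability space, let $W_{ij}$ be independent standard exponential variables. Put
$$V_i(z)=\sum_j2^{-j}W_{ij}M_{\nu_j}(z).$$
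For almost every $z$, we have $\sum_j2^{-j}\|M_{\nu_j}(z)\|<\infty$, and some $M_{\nu_j}(z)$ is nonzero. Fix such a $z$. With probability one the series converges absolutely. Its sum is nonzero with probability one, as is seen by conditioning on all the weights except that of a nonzero term.

The law of $V_i(z)$ has support $K_z$. Indeed, a long initial part of the series is close to any prescribed finite nonnegative combination with positive probability, and the independent tail is small with positive probability by Markov's inequality. Hence, with probability one, the independent vectors $V_i(z)$, $i\ge1$, are dense in $K_z$.

By Fubini's theorem, we can fix weights $\tau_{ij}=2^{-j}W_{ij}$, summable in $j$, for which all these properties hold for almost every $z$. Put $\delta_i=V_i/\|V_i\|$. On the invariant null set where this is undefined, use a fixed equivariant estimator. The values $\delta_i(z)$ are a.s. dense in $\mathcal A_z$. For every equivariant rule $\delta$, (4.1) gives
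$$\sum_j\tau_{ij}\{1-\mathsf R(\nu_j,\delta)\}=\int\langle\delta,V_i\rangle\,dQ\le\int\|V_i\|\,dQ<\infty,$$
with equality if and only if $\delta=\delta_i$ a.s. So an equivariant rule whose risk nowhere exceeds that of $\delta_i$ equals $\delta_i$ a.s.

Now let $\mathcal G$ be compact, and let $\delta$ be any estimator with $\mathsf R(\cdot,\delta)\le\mathsf R(\cdot,\delta_i)$. The average $\bar\delta(z)=\int\tilde g^{-1}\delta(gz)\,d\lambda(g)$ is an equivariant rule, and
$$\mathsf R(\nu,\bar\delta)=\int\mathsf R(\bar g\nu,\delta)\,d\lambda(g)\le\mathsf R(\nu,\delta_i).$$
So $\bar\delta=\delta_i$ a.s. An average of unit vectors is a unit vector only if almost all of them coincide. By Fubini's theorem, there is therefore a $g$ with $\delta(gz)=\tilde g\delta_i(z)=\delta_i(gz)$ a.s. Since $g$ permutes the measures $P_\nu$, it preserves null sets, and $\delta=\delta_i$ a.s.

(ii) Take the trivial group, $h(\nu)=\nu\in\Omega\subset\mathbb S$, and any family with common null sets. Then $M_\nu=\nu\,dP_\nu/dQ$, so $K_z=\operatorname{cone}(\Omega)$ a.s. Let $\Omega$ be an arc $[0,b]$ of a great circle, with end points $y_0$ and $y_1$, and consider a constant estimator $x$.

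For $p=2$, let $x$ have angle $\pi+b/2-\varepsilon$ with $\varepsilon>0$ small. Its projection is $y_1$. Since $b>2\pi/3$,
$$d(x,y_0)=\pi-b/2+\varepsilon<b=d(y_1,y_0).$$
For $p\ge3$, let $x=(y_1+v)/\sqrt2$, where $v$ is a unit vector orthogonal to the plane of the arc. Its projection is $y_1$. Since $b>\pi/2$,
$$\langle x,y_0\rangle=\cos b/\sqrt2>\cos b=\langle y_1,y_0\rangle .$$
In both cases, projection increases the risk at $\nu=y_0$.

(iii) Take the trivial group, $\Omega=V\cap\mathbb S$, $h(\nu)=\nu$, and all $P_\nu$ equal. Then $K_z=V$. Every estimator satisfies $\mathsf R(\nu,\delta)+\mathsf R(-\nu,\delta)=2$. So every estimator is admissible, including a constant outside $V$. ∎

### A.7. Proof of Proposition 4.1

The even moments of a coordinate of a uniform unit vector give $\Phi(x)=\sum_{j\ge0}a_jx^{2j}$, where $a_0=1$ and $(2j+2)a_{j+1}=a_j/(p-1+2j)$. Therefore
$$B(x)\le\frac{x}{p-1}\quad(x\ge0),\qquad B'(0)=\frac1{p-1}.\tag{A.3}$$

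*Sufficiency.* Under (4.4), $\beta<\pi/2$, and so $\psi<\pi/2$. Since $s\le n\sin\bar\theta$, (4.3) and (A.3) give
$$\psi\le\tan\psi\le\frac{n\kappa\sin^2\beta}{(p-1)\cos\beta}\,\sin\bar\theta\le\bar\theta .$$
Thus $\delta_I=M_\nu/\|M_\nu\|$ a.s. for $\nu$ on the rim of the cap. By (4.1), it is the a.s. unique equivariant rule minimizing the risk at this $\nu$. The averaging argument in A.6(i) shows that it is admissible.

*Necessity.* We use the classical observation, going back to Sacks [16], that analyticity prevents truncated estimators from being Bayes.

Suppose that (4.4) fails. Then the open set $U=\{s>0,\ \bar\theta<\psi\}$ is nonempty. To see this, take all $X_i$ equal, with $\bar\theta>0$ small. For $\beta\ge\pi/2$ we have $\psi\ge\pi/2$. For $\beta<\pi/2$, (A.3) gives
$$\frac{\psi}{\bar\theta}\to\frac{n\kappa\sin^2\beta}{(p-1)\cos\beta}>1\qquad(\bar\theta\to0).$$
On $U$ we have $\delta_I=S/\|S\|$.

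Assume that $\delta_I$ is admissible. As $\delta$ ranges over the equivariant rules, the functions $\mathsf R(\cdot,\delta_I)-\mathsf R(\cdot,\delta)$ form a convex set of continuous functions on the compact space $\Omega$. None of them is everywhere positive. Otherwise, since $Q(D)=1$, Theorem 4.1(i) would turn $\delta$ into an estimator dominating $\delta_I$.

Separate this convex set from the open cone of positive functions. This gives a probability $\tau$ on $\Omega$ for which $\delta_I$ minimizes $\int\mathsf R(\nu,\delta)\,d\tau$ among equivariant rules. Their risks are constant on orbits, so we may average $\tau$ over $\mathcal G$ and assume that it is invariant.

Put $\Lambda(x)=\int e^{\kappa\langle\nu,x\rangle}d\tau(\nu)$. For a constant $C>0$,
$$\int\{1-\mathsf R(\nu,\delta)\}\,d\tau=C\int\langle\delta,\nabla\Lambda(S)\rangle\,d\sigma^{\otimes n}.$$
The map $\nabla\Lambda(S)$ is equivariant, so optimality gives $\nabla\Lambda(S)=\|\nabla\Lambda(S)\|\,\delta_I$ a.s. Hence the functions $S_i\partial_j\Lambda(S)-S_j\partial_i\Lambda(S)$ vanish on $U$. They are real analytic on the connected manifold $\mathbb S\times\dots\times\mathbb S$, so they vanish everywhere. Taking $X_1=\dots=X_n=x$, we find that $\Lambda(nx)$ has zero tangential gradient and is constant on $\mathbb S$.

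Let $\chi=\tau-\sigma$. Then $\int e^{n\kappa\langle\nu,x\rangle}d\chi(\nu)$ is constant on $\mathbb S$, and $\chi$ has total mass zero. Therefore
$$0=\iint e^{n\kappa\langle\nu,x\rangle}\,d\chi(\nu)\,d\chi(x)=\sum_{j\ge0}\frac{(n\kappa)^j}{j!}\Big\|\int x^{\otimes j}\,d\chi(x)\Big\|^2 .$$
All moments of $\chi$ vanish, so $\tau=\sigma$. This is impossible, because $\tau$ is supported on a cap of radius $\beta<\pi$. ∎
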